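# The VC Dimension of a Single Bit Stream Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples are needed to train one Stochastic Bit Stream Neuron, and how the answer depends on the distribution of its threshold. A neuron with $n$ real inputs and a constant threshold is shown to have Vapnik-Chervonenkis dimension $(1+o(1))\,n\log_2 n$, against $n+1$ for a sigmoidal neuron. The same value is attained by the noisy-OR unit $1-\prod_i(1-w_ix_i)$, and to first order no boolean circuit with $n$ parameter streams can exceed it. For random thresholds with a central median, the capacity per weight is governed by the logarithm of the degree of the threshold distribution function. For single units, therefore, bit streams with a constant threshold require a factor of order $\log n$ more examples than sigmoids.

## 1 Introduction

Bit stream networks represent each input and weight by a random binary sequence [12]. Shawe-Taylor and Zhao [13] bounded their VC dimension, and found the resulting sample sizes smaller than those known for sigmoidal networks. That comparison was between upper bounds. For one neuron with $n$ weights their bound has leading term $n\log_2 n$, and there is reason to expect a linear answer instead. Each weight is sampled only once per cycle. Moreover, with a constant threshold $\theta$ the neuron agrees with a perceptron outside the slab $\theta-1<w\cdot x<\theta$, by the median theorem of Jogdeo and Samuels [7].

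We show that the term $n\log_2 n$ is correct, including its constant. It is correct even for non-negative weights and threshold 1, where the neuron is the noisy-OR unit [11], which on binary inputs is just a halfspace. We also trace the extra capacity to the threshold distribution. A uniform threshold gives one bit per weight, while a distribution function of degree $d$ with a central median gives about $\log_2 d$ bits.

Superlinear VC dimension is known for networks of threshold or sigmoidal units [9, 8], for a spiking neuron with programmable delays [10], and for boxes on a torus [5]. Digits of a Bernoulli parameter can also be recovered by a unit that samples it repeatedly [3]. We know of no published superlinear lower bound for a bit stream neuron or a noisy-OR unit. These have no hidden units, discontinuities or repeated sampling with which to extract digits. Our main construction uses a diagonally dominant matrix of inputs whose entrywise reciprocal has rank at most three.

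## 2 Definitions and Basic Results

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. The following is the AND version of the neuron in [13].

**Definition 1** *A bit stream neuron has $n$ lines, with inputs $x_i\in[0,1]$ and weights $w_i\in[-1,1]$. Independently, line $i$ contributes $\operatorname{sgn}(w_i)$ to a sum $S$ with probability $x_i|w_i|$, and otherwise contributes 0. The neuron fires if $S\ge\theta$, where $\theta$ is drawn independently from a distribution $\phi$ on $\{-n,\dots,n\}$. With $\Phi(y)=\sum_{\theta\le y}\phi(\theta)$ for $y\in\mathbb Z$, the firing probability is*
$$g(x,w)=\mathbb E\,\Phi(S).$$
*The input $x$ is classified as $+1$ if $g(x,w)\ge 1/2$, and as $-1$ otherwise. With $\phi$ held fixed, $V(n,\phi)$ is the VC dimension of these classifiers, and $V^+(n,\phi)$ is that of the subclass with $w\in[0,1]^n$.*

The *degree* of $\Phi$ on a finite set is the least degree of a polynomial agreeing with it there. We begin with a version of the upper bound of [13] that takes account of this degree and of the signs of the weights.

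**Proposition 2** *If $\Phi$ has degree $d\ge1$ on $\{-n,\dots,n\}$ and $D=\min(d,n)$, then*
$$V(n,\phi)\le n\bigl(\log D+\log\log 2D+O(1)\bigr).$$

**Proof**: Fix the signs of the weights. Then $\Phi(S)$ is a multilinear polynomial of degree at most $D$ in the bits on the lines, so $g$ has degree at most $D$ in the $|w_i|$. A list of $m\ge n$ polynomials of degree at most $D$ in $n$ variables takes at most $2(2emD/n)^n$ binary sign patterns [2, Theorem 8.3]. Shattering $m\ge n$ points thus requires $2^m\le 2^{n+1}(2emD/n)^n$, which gives the bound. ∎

The same count gives $(1+o(1))W\log W$ for any circuit with $W$ parameter streams, since its output probability is multilinear in them [13, Proposition 2].

For lower bounds we use generating functions. Put $\Psi=\Phi-1/2$ and $u=z-1$, and let $\Delta$ be the forward difference. Define a linear functional on Laurent polynomials by $\Lambda[z^y]=\Psi(y)$. Then
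$$g(x,w)-\tfrac12=\Lambda[\mathbb E z^S],\qquad \Lambda[u^tz^y]=\Delta^t\Psi(y).$$
A line with input $x$ and weight $w\ge0$ contributes the factor $1+xwu$ to $\mathbb Ez^S$. Some lines will be set aside to hold the neuron on its decision boundary.

**Definition 3** *A window of length $N$ is a set $I=\{a,\dots,a+N\}$ containing 0, with $2\le N\le n/2$ and $\Phi(a)<1/2<\Phi(a+N)$. Let $\mathcal A$ be the affine space of Laurent polynomials $H$ with exponents in $I$ and $H(1)=1$. Let $\mathcal U\subset\mathcal A$ consist of the products $z^a\prod_{l=1}^N(1+q_lu)$ with distinct $q_l\in(0,1)$. Write $c_t(H)=\Lambda[u^tH]$.*

The set $\mathcal U$ is open in $\mathcal A$, because simple negative roots persist under perturbation. Since $z^{-1}(1+qu)=q+(1-q)z^{-1}$, each member of $\mathcal U$ is the generating function of $N$ lines, of which $|a|$ have negative weight. We may realise it by fixing their inputs at 1 and choosing the weights, or by fixing their weights at $\pm1$ and choosing the inputs.

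**Lemma 4** *For every window there is an $H\in\mathcal U$ with $c_0(H)=0$ and $c_1(H)>0$. If none of $\Delta\Phi,\dots,\Delta^{2k}\Phi$ vanishes identically on $I$, then $H$ can be chosen so that at least $k$ of $c_1(H),\dots,c_{2k}(H)$ are non-zero.*

**Proof**: The set $\mathcal U$ is connected and has $z^a$ and $z^{a+N}$ in its closure. It therefore meets the hyperplane $Z=\{H\in\mathcal A:c_0(H)=0\}$. All coefficients $H_y$, $y\in I$, of a member of $\mathcal U$ are positive, so $c_1(H)=\sum_yH_y\phi(y+1)>0$.

Call $t\in[2k]$ bad if $c_t$ vanishes throughout $Z$. Then $c_t$ is a multiple of $c_0$ on $\mathcal A$, so $\Delta^t\Psi=\mu_t\Psi$ on $I$, with $\mu_t\ne0$ by hypothesis. If $t$ and $t+1$ were both bad, we would have
$$\mu_t\bigl(\Psi(y+1)-\Psi(y)\bigr)=\mu_{t+1}\Psi(y)\qquad(a\le y<a+N).$$
This makes $\Psi$ a geometric progression on $I$. As it changes sign it must alternate, contradicting monotonicity. Hence at least $k$ indices are not bad. Their zero sets are proper affine subspaces of $Z$, and cannot cover the relatively open set $Z\cap\mathcal U$. ∎

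Subtracting a small positive multiple of $z^{a+N}-z^a$ from $H$ gives an $H'\in\mathcal U$ with
$$\Lambda[H']<0<\Lambda[zH'].\tag{1}$$
With $H'$ on $N$ lines, weights in $\{0,1\}$ shatter the unit vectors on the remaining lines. Hence $V(n,\phi)\ge n-N$.

We also need to store arbitrary labels in a permutation. The next statement is a form of the extraction lemma of Gillibert, Lachmann and Müllner [5, Lemma 4.4].

**Lemma 5** *For large $k$ put $k'=\lfloor k-k/\log k\rfloor$ and $b=\lfloor\log(k/(4\log^2k))\rfloor$. There are maps $\psi_1,\dots,\psi_k:[k]\to\{\pm1\}^b$ such that, for all $e_1,\dots,e_{k'}\in\{\pm1\}^b$, some permutation $\sigma$ of $[k]$ satisfies $\psi_s(\sigma(s))=e_s$ for all $s\le k'$.*

**Proof**: Choose all values of the maps independently and uniformly. If the property fails, Hall's theorem gives $m\le k'$ indices $s$, with targets $e_s$, whose sets $\psi_s^{-1}(e_s)$ lie in a common set of size $m-1$. There are at most $k^{3m}$ choices of these objects. Each has probability at most $\exp(-m(k-k')2^{-b})\le k^{-4m}$. Finally, $\sum_{m\ge1}k^{-m}<1$. ∎

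## 3 Reading Digits from a Bit Stream Neuron

This section constructs inputs at which the neuron reports a chosen digit of a chosen weight. We start from inputs on the decision boundary and move them slightly, so that a derivative decides the classification. Passing to derivatives is a familiar device in VC lower bounds [8]. The difficulty here is that each digit comes with much larger unwanted terms. We confine those terms to a space of small dimension, so that a few extra weights can cancel them.

Fix $k$ and an $H$ satisfying both conclusions of Lemma 4, and write $c_t=c_t(H)$. Take $BT$ *data lines* indexed by $(i,s)\in[B]\times[T]$. An array $v\in[k]^{B\times T}$ is stored by giving line $(i,s)$ the weight $v_{is}/k$. One further *reference line* has weight 1. Put
$$r_{ji}=\frac1{1+C\sin^2(\pi(j-i)/B)}\qquad(i,j\in[B]),$$
with $C$ so large that $\sum_{i\ne j}r_{ji}\le1/2$. Note that $r_{jj}=1$, and that $r_{ji}^{-l}$ is a trigonometric polynomial of degree at most $l$ in $2\pi j/B$ for each integer $l\ge0$.

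For small $\eta>0$, the $j$th *base input* gives line $(i,s)$ the input $\eta r_{ji}$ and the reference line the input $\eta$. Together these lines have generating function
$$P_j=(1+\eta u)\prod_{i,s}\bigl(1+\eta r_{ji}v_{is}u/k\bigr).$$

**Definition 6** *A set $\mathcal V$ of arrays is balanced by $R$ lines if the following holds for all small $\eta$. We can give $R$ further lines inputs not depending on $v$, and weights not depending on $j$, so that the total generating function $G_j$ at the $j$th base input satisfies*
$$\Lambda[u^tG_j]=c_t(\eta)\qquad(t\ge0,\ j\in[B],\ v\in\mathcal V).$$
*Here the numbers $c_t(\eta)$ depend on neither $j$ nor $v$, $c_0(\eta)=0$, and $c_t(\eta)\to c_t$ as $\eta\to0$.*

**Proposition 7** *Let $\mathcal V$ be balanced by $R$ lines, let $\psi_1,\dots,\psi_T:[k]\to\{\pm1\}^b$ be any maps, and suppose*
$$n\ge BT+R+4kTb.$$
*There are inputs $x^{j,s,\beta}$, for $(j,s,\beta)\in[B]\times[T]\times[b]$, such that for each $v\in\mathcal V$ some weight vector classifies every $x^{j,s,\beta}$ as $\psi_s(v_{js})_\beta$. Only the $R$ balancing lines can have negative weights.*

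**Proof**: We have $|\Lambda[G]|\le\|G\|_1$, where $\|G\|_1$ is the sum of the absolute values of the coefficients. So $\Lambda$ extends to absolutely summable series, and $|c_t(\eta)|\le2^t$. At a base input, consider a line with weight $w\ge0$ and input $x<1/2$. The partial derivative of $g$ with respect to this input is
$$\Lambda\Bigl[\frac{wu\,G_j}{1+xwu}\Bigr]=\sum_{t\ge1}(-1)^{t-1}c_t(\eta)\,w^tx^{t-1}.\tag{2}$$

Fix $s$ and $\beta$. By Descartes' rule of signs, any $k$ distinct monomials are linearly independent on $k$ positive points. We can therefore choose $\gamma_1,\dots,\gamma_{2k}$, independent of $\eta$, with
$$\sum_{t=1}^{2k}\gamma_t(-1)^{t-1}c_t\,(l/k)^t=\psi_s(l)_\beta\qquad(l\in[k]).\tag{3}$$
Starting from the $j$th base input, move the input $x=\eta r_{ji}$ of each line $(i,s)$, $i\in[B]$, with velocity $\sum_{m=1}^{2k}\gamma_mx^{2-m}$. By (2), this line contributes
$$\sum_{m=1}^{2k}\sum_{t\ge1}\gamma_m(-1)^{t-1}c_t(\eta)\,(v_{is}/k)^t\,x^{1+t-m}$$
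to the directional derivative of $g$. The terms fall into three groups.

1. Those with $t<m$ involve $x^{-l}$ for $0\le l\le2k-2$, with coefficients independent of $j$. They form a trigonometric polynomial in $2\pi j/B$ of degree at most $2k-2$.
2. Those with $t=m$ sum to $\eta r_{ji}(\psi_s(v_{is})_\beta+o(1))$ as $\eta\to0$, by (3).
3. Those with $t>m$ sum to $O(\eta^2)$, since $|c_t(\eta)|\le2^t$.

Summing over $i$, the derivative is
$$Q_v(j)+\eta\Bigl(\sum_i r_{ji}\,\psi_s(v_{is})_\beta+o(1)\Bigr),\tag{4}$$
where $Q_v$ is a trigonometric polynomial of degree at most $2k-2$. By diagonal dominance, the sum in the bracket has sign $\psi_s(v_{js})_\beta$ and absolute value at least $1/2$. There are finitely many $v,j,s,\beta$. We may thus fix $\eta$ so small that the whole bracket always has this sign, that $c_1(\eta)>0$, and that (2) is positive for the reference line.

It remains to cancel $Q_v$. The trigonometric polynomials in question are spanned by $4k-3$ non-negative functions $f_l$, namely 1 and the sines and cosines increased by 1. Write $-Q_v=\sum_l\rho_l(v)f_l$, and choose $L$ larger than every $|\rho_l(v)|$. Allot $4k-3$ new lines to the pair $(s,\beta)$, with weights $(1+\rho_l(v)/L)/2\in[0,1]$. They have input 0 at every base input, so they leave $G_j$ unchanged. Move the $l$th of them with the non-negative velocity $2Lf_l(j)/c_1(\eta)$. By (2) they add
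$$-Q_v(j)+L\sum_lf_l(j)$$
to the derivative. The last term does not depend on $v$, and neither does the partial derivative for the reference line. A velocity on the reference line, independent of $v$, therefore removes that term.

We now have a direction independent of $v$ along which the derivative has sign $\psi_s(v_{js})_\beta$. At the base input $g=1/2$. A sufficiently short step stays in $[0,1]^n$ and gives the required classification for all of the finitely many $v$. Its endpoint is $x^{j,s,\beta}$. We have used $BT+1+R+(4k-3)Tb\le n$ lines, and any others are given weight 0. ∎

## 4 Lower Bounds on the VC Dimension

The implied constants in the three theorems below are absolute. We first treat non-negative weights. The noisy-OR unit is covered by taking $N=2$.

**Theorem 8** *If $\phi$ is supported in $\{1,\dots,N\}$, where $N\ge2$, then*
$$V^+(n,\phi)\ge n\log(n/N)-O(n\log\log n).$$

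**Proof**: Put $\lambda=\lceil\log n\rceil$. We may assume $n\ge8N\lambda^3$, since otherwise the bound is trivial. Set
$$T=N\lambda,\qquad b=\Bigl\lfloor\log\frac n{4N\lambda^3}\Bigr\rfloor,\qquad k=2^b,\qquad B=\Bigl\lfloor\frac{n-n/\lambda}{T+N}\Bigr\rfloor.$$
Use the window $\{0,\dots,N\}$. If $\theta_*$ is the largest possible threshold, then $\Delta^t\Phi(\theta_*-1)=\pm\phi(\theta_*)\ne0$ for every $t\ge1$. So Lemma 4 supplies $H$.

We claim that the set of all arrays is balanced by $BN$ lines. As $\eta\to0$, multiplication by $P_j$ modulo $z^Nu$ tends to the identity. For small $\eta$ there is thus a unique polynomial $H_j$ of degree at most $N$ with
$$H_jP_j\equiv H\pmod{z^Nu},$$
and $H_j\to H$. Setting $z=1$ gives $H_j(1)=1$, so $H_j\in\mathcal U$ for small $\eta$.

For each $j$ take $N$ lines whose positive weights realise $H_j$. Give them input 1 at the $j$th base input and 0 at the others. Since $\Lambda[z^yu]=\phi(y+1)=0$ for $y\ge N$, the functional $\Lambda$ annihilates all polynomial multiples of $z^Nu$. Hence $\Lambda[u^tH_jP_j]=c_t$ for every $t$, proving the claim.

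We have $4kTb\le n/\lambda$, so Proposition 7 applies. Taking each $\psi_s$ to be a bijection shatters $BTb$ inputs. Finally, $BT=n-O(n/\lambda)$ and $b=\log(n/N)-O(\log\lambda)$. ∎

For a general distribution we balance the arrays by storing permutations.

**Theorem 9** *Suppose $\Phi$ has degree $d$ on a window of length $N$, and $D=\min(d,\sqrt n)\ge4$. Then*
$$V(n,\phi)\ge(n-N)\log D-O(n\log\log D).$$

**Proof**: We may assume $D$ is large. Let $T=k=\lfloor D/\log D\rfloor$, take $k'$, $b$ and the $\psi_s$ from Lemma 5, and put $B=\lfloor(n-N-4k^2b)/k\rfloor$. If $\Delta^t\Phi$ vanishes on the window then $d<t$. As $2k\le d$, Lemma 4 supplies $H$.

Let $\mathcal V$ consist of the arrays in which each row $(v_{is})_{s\in[k]}$ is a permutation of $[k]$. The matrix $(r_{ji})$ is circulant, so $P_j$ is the same polynomial $P$ for all $j$ and all $v\in\mathcal V$. Put
$$H_\eta=H-\frac{\Lambda[HP]}{\Lambda[(z^{a+N}-z^a)P]}\,(z^{a+N}-z^a).$$
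As $\eta\to0$ the numerator tends to 0 and the denominator to a positive number. Thus $H_\eta\to H$, and $H_\eta\in\mathcal U$ for small $\eta$. Also $\Lambda[H_\eta P]=0$. So $N$ lines realising $H_\eta$ balance $\mathcal V$.

By Proposition 7 and Lemma 5, the $Bk'b$ inputs with $s\le k'$ are shattered. Here $Bk'=n-N-O(n/\log D)$ and $b=\log D-O(\log\log D)$. ∎

The restriction to $\sqrt n$ can cost a factor of two. A second construction recovers this factor when $\phi$ obeys no short linear recurrence.

**Theorem 10** *Let $\{a,\dots,a+N\}$ be a window and $K\ge4$. Suppose no non-zero vector $(\alpha_0,\dots,\alpha_K)$ satisfies*
$$\sum_{l=0}^K\alpha_l\,\phi(y+l)=0\qquad\text{for all }a<y\le a+N.\tag{5}$$
*Then $V(n,\phi)\ge(n-N)\log K-O(n\log\log K)$.*

**Proof**: The hypothesis forces $K<N$, and we may assume $K$ is large. For $G=\sum_l\alpha_lz^l$, the left side of (5) is $\Lambda[z^{y-1}uG]$. These functionals therefore span the dual of the polynomials of degree at most $K$. So every linear functional on those polynomials has the form
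$$G\mapsto\Lambda[EG],\tag{6}$$
where $E$ has exponents in the window and $E(1)=0$.

Put $\lambda=\lceil\log K\rceil$, $B=\lambda^2$ and $k=\lfloor K/\lambda^3\rfloor$, and take $k'$, $b$ and the $\psi_s$ from Lemma 5. Reserve $N$ lines of weight $\pm1$, whose inputs realise the $H'$ of (1). Divide the rest into clusters. Each cluster has $Bk$ data lines $(i,l)$ and $kb$ tuning lines $(s,\beta)$. Fix distinct numbers $\omega_{is}\in(0,1]$ for $(i,s)\in[B]\times[k]$. A cluster stores permutations $\sigma_1,\dots,\sigma_B$ by giving line $(i,\sigma_i(s))$ the weight $\omega_{is}$.

For a given cluster and pair $(s,\beta)$, give data line $(i,l)$ the input $\eta(1+\eta\psi_s(l)_\beta)$, and give tuning line $(s,\beta)$ the input 1. All other unreserved lines have input 0. The cluster then has generating function $G=P(1+wu)$, where $P$ comes from the data lines and $w$ is the tuning weight. Choose $w$ so that $\Lambda[H'G]=0$. As $\eta\to0$ we have $P\to1$, so by (1) this is possible, and $w$ tends to a limit in $(0,1)$.

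Now fix $i$ and evaluate $G$ at $u=-1/(\eta\omega_{is})$. The line of weight $\omega_{is}$ gives the factor $-\eta\psi_s(\sigma_i(s))_\beta$. Any other data line, of weight $\omega_{i's'}$, gives a factor tending to $1-\omega_{i's'}/\omega_{is}\ne0$. The tuning line gives a negative factor for small $\eta$. Fix such a small $\eta$. The value of $G$ then has sign $\psi_s(\sigma_i(s))_\beta$ times a sign depending only on $(i,s)$.

As $\deg G\le Bk+1\le K$, (6) provides an $E$, independent of the permutations, for which $\Lambda[EG]$ has sign $\psi_s(\sigma_i(s))_\beta$. Change the reserved inputs to realise $H'+\tau E\in\mathcal U$, with $\tau>0$ small. Then $g-1/2=\tau\Lambda[EG]$.

By Lemma 5, each cluster shatters $Bk'b$ of these inputs, whatever the weights in the other clusters. It uses at most $Bk(1+1/\lambda)\le2K/\lambda$ lines. The total number shattered is at least
$$\Bigl(n-N-\frac{2K}\lambda\Bigr)\frac{k'b}{k(1+1/\lambda)}=(n-N)\log K-O(n\log\log K).\qquad∎$$

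## 5 Threshold Distributions and Sample Sizes

We can now match the upper and lower bounds. The distribution $\phi$ may vary with $n$.

**Corollary 11** *The following hold as $n\to\infty$.*

1. *If $\phi$ is supported in $[-M,M]$ with $M=o(n)$, then $V(n,\phi)\sim n\log n$.*
2. *If $\phi$ is supported in $[1,M]$ with $M=n^{o(1)}$, then $V^+(n,\phi)\sim n\log n$.*
3. *Suppose $\Phi$ has a window of length $o(n)$, and has degree $d$ on $\{-n,\dots,n\}$, where $d\to\infty$ and $d=o(n)$. Then $V(n,\phi)\sim n\log d$.*
4. *If $\Phi$ has degree $d'$ on some window and degree $d$ on $\{-n,\dots,n\}$, then $V(n,\phi)$ is $\Omega(n\log 2d')$ and $O(n\log 2d)$.*

**Proof**: Proposition 2 gives all the upper bounds. Part 2 follows from Theorem 8. Part 4 follows from Theorem 9, as $d'\le n$, together with $V(n,\phi)\ge n-N$.

For part 1, take $K=\lfloor n/\log n\rfloor$ and the window $\{-M-K-1,\dots,M\}$. Given $\alpha\ne0$, let $l$ be the least index with $\alpha_l\ne0$, and let $\theta_*$ be the largest possible threshold. At $y=\theta_*-l$ the sum in (5) is $\alpha_l\phi(\theta_*)\ne0$, so Theorem 10 applies.

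For part 3, enlarge the window so that $d\le N=o(n)$, and take $K=d-1$. On the range used in (5), $\phi$ is a polynomial of degree $d-1$. If $\sum\alpha_lz^l$ vanishes to order $e\le K$ at $z=1$, the sum in (5) is a non-zero polynomial in $y$ of degree $d-1-e$. It has fewer than $N$ zeros, so Theorem 10 again applies. ∎

The bound for one neuron carries over to networks.

**Corollary 12** *Consider the fully connected network with $n$ inputs, $h=n^{O(1)}$ hidden neurons of threshold 1, and an output neuron of threshold $h$. With $W=(n+1)h$ weights, its VC dimension is $\Theta(W\log W)$. If $h=n^{o(1)}$, it is $(1+o(1))W\log W$.*

**Proof**: Use $2\lceil\log h\rceil$ inputs for the binary address of a hidden neuron and its complement. Each hidden neuron has weight 1 on the address inputs that are 0 in its own address, and weight 0 on the other address inputs. With non-negative weights, all hidden neurons except the addressed one fire with certainty. An output neuron with unit weights then copies the addressed one. Applying Theorem 8 to each hidden neuron shatters $(1-o(1))hn\log n$ inputs. The upper bound was noted after Proposition 2. ∎

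The optimal sample size for PAC learning a class of VC dimension $V$ is $\Theta((V+\log(1/\delta))/\epsilon)$ [4, 6]. For single units with $n$ real inputs and fixed small $\delta$, we obtain the following comparison.

| Unit | VC dimension | Sample size |
|---|---|---|
| Sigmoidal or threshold neuron | $n+1$ | $\Theta(n/\epsilon)$ |
| Bit stream, uniform threshold | $n$ | $\Theta(n/\epsilon)$ |
| Bit stream, degree $d$ as in Corollary 11(3) | $\sim n\log d$ | $\Theta((n\log d)/\epsilon)$ |
| Bit stream, constant threshold | $\sim n\log n$ | $\Theta((n\log n)/\epsilon)$ |
| Noisy-OR | $\sim n\log n$ | $\Theta((n\log n)/\epsilon)$ |

The second row holds because a uniform threshold gives the rule $w\cdot x\ge-1/2$.

Note that some condition on the position of the threshold is necessary. For $\theta=n$ the classifiers are thresholds on $\prod_i x_i$, and the VC dimension is 1. We have not determined the leading constant for distributions covered only by Theorem 9. Nor have we determined the order when $\Phi$ has much lower degree on every window than on its full range.

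As in [13], the neuron has been treated as an exact real valued computation. The shattered sets use finely specified real inputs and very small margins. The results therefore concern distribution-free sample sizes in that model, and do not conflict with the good generalisation reported there on discrete benchmark data.
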